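# Long-Range Interactions without Long-Range Order: Bayesian Feature Selection with Path Coding Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian selection of features that sit on a directed acyclic graph (DAG). The prior is obtained by reading the non-convex path coding penalty of Mairal and Yu (2013) as a code length. Priors that reward connectivity typically develop long-range order at some finite strength: a constant fraction of the features switches collectively, and Gibbs sampling stalls. We prove that path coding priors never do. Let $\Gamma$ be the price of opening a new path. For every DAG and every likelihood that factorizes over the features, the Gibbs sampler has a relaxation time of at most $e^{\Gamma}$ sweeps, and the posterior covariance of the support has operator norm at most $e^{\Gamma/2}/\sqrt8$. Neither bound depends on the size of the graph, its degrees, or the data. A single directed line attains them up to factors $2$ and $\sqrt2$. For linear regression, we determine within a factor $\sqrt2$ how far the design can be from orthogonal before fast relaxation is lost. The results fail for connected subgraphs and for non-decomposable path weights.

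**Keywords:** graph sparsity, Gibbs sampling, Poincaré inequalities, bipartite matching

## 1. Introduction

A sparse estimator returns one set of features. In applications such as genomics, one also wants to know how certain each selection is. A classical way to measure this is to turn the penalty into a prior and to explore the posterior with a Markov chain.

Formally, let $V=\{1,\dots,p\}$ index the features and let $\varphi(S)$ be a penalty on supports $S\subseteq V$. Take the prior proportional to $e^{-\varphi(S)}$. When the likelihood factorizes over the features, as in denoising with an orthogonal dictionary, the posterior is

$$
\mu_{\mathbf h}(S)\ \propto\ \exp\Big(\sum_{j\in S}h_j-\varphi(S)\Big), \tag{1}
$$

where $h_j\in\mathbb R$ is the logarithm of the Bayes factor of feature $j$.

When the features sit on a graph, the usual choice of $\varphi$ is a sum of pairwise terms, which gives an Ising prior (Cevher et al., 2008; Li and Zhang, 2010). A minimum cut then finds the mode of (1), but the distribution itself is much harder to handle. It develops long-range order beyond a critical coupling, and approximating its normalizing constant is as hard as approximately counting independent sets in bipartite graphs (Goldberg and Jerrum, 2007).

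The coding penalties of Huang et al. (2011) go beyond pairwise terms. For DAGs, Mairal and Yu (2013) introduced the path coding penalty, the cost of the cheapest cover of $S$ by paths. They designed it to capture long-range interactions and showed that its proximal operator is a network flow problem. One would expect such a prior to order even more readily than a pairwise one. This leads to our question: *how far do the interactions of a path coding prior propagate, and can some DAG make them propagate through the whole graph?*

We show that no DAG propagates them substantially further than a directed line. The proof combines two ideas. First, we write the penalty as the value of a matching problem on two copies of $V$. This gives a meaning to defective configurations, in which the copies disagree. Second, we move probability mass along flows on the hypercube that are weighted by the defects and have a triangular dependence on the coordinates. For these flows all cross terms cancel exactly, so no factor depending on $p$ appears.

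Existing guarantees for distributions like (1) are of two kinds. The first kind assumes weak interactions, for instance a discrete Hessian of small operator norm (Eldan et al., 2022; Anari et al., 2024). For path coding on a complete bipartite DAG, this norm is of order $\Gamma p$. The second kind uses combinatorial structure. Random matchings have no phase transition (Heilmann and Lieb, 1972) and can be sampled quickly (Jerrum and Sinclair, 1989; Miao and Yin, 2026), but in (1) the matching is optimized rather than summed over. Log-concave polynomials handle a single matroid or valuated matroid (Anari et al., 2019; Brändén and Huh, 2020), whereas (1) involves an intersection of two.

The closest works are therefore the recent polynomial-time algorithms for approximately counting common bases of two matroids (OpenAI, 2026; Chen and Liu, 2026). Routing mass through defects goes back to Jerrum and Sinclair (1989). Building the routing one coordinate at a time, and paying for it with a quadratic form of Lorentzian signature, is as we understand it the mechanism of these recent algorithms, and we do not claim it. Our contribution is to go from polynomial bounds to bounds that are independent of $p$ and optimal in $\Gamma$, for the plain Gibbs sampler. To our knowledge, no dimension-free bound was known for path coding on general DAGs at any fixed $\Gamma>0$.

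Section 2 fixes the notation. Section 3 states the results and the tools behind them. Section 4 gives examples showing that they are sharp and that they depend on the path structure. Section 5 concludes, and all proofs are in the appendix.

## 2. Preliminaries

We write $S+j$ and $S-j$ for adding and removing an element. The indicator vector of $S$ is $\sigma\in\{0,1\}^p$, and logarithms are natural.

### 2.1 Path Coding Penalties

Let $G=(V,E)$ be a DAG. Following Mairal and Yu (2013), let $G'$ be obtained by adding a source $s$, a sink $t$, and arcs $(s,j)$ and $(j,t)$ for all $j\in V$. Each arc of $G'$ has a cost. The weight $\eta_g$ of a path $g$ of $G$ is the total cost of the path $(s,g,t)$, and we assume $\eta_g\ge0$. We call such weights *decomposable*. The penalty is

$$
\varphi(S)=\min\Big\{\sum_{g\in\mathcal J}\eta_g\ :\ \mathcal J\text{ is a set of paths with }S\subseteq\bigcup_{g\in\mathcal J}g\Big\}. \tag{2}
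$$

Since $\varphi$ is nondecreasing, a mode of (1) is given by its proximal operator at the vector with entries $\sqrt{2\max(h_j,0)}$.

Write $i\prec j$ if $i\neq j$ and $G$ has a path from $i$ to $j$. Let $d$ denote the shortest-path cost in $G'$, and define

$$
\ell_j=d(s,j)+d(j,t),\qquad \omega_{ij}=d(i,t)+d(s,j)-d(i,j)\quad(i\prec j).
$$

The number $\omega_{ij}$ is what one saves by continuing from $i$ to $j$ instead of stopping and restarting. Our only parameter is

$$
\Gamma=\max\big(\{0\}\cup\{\omega_{ij}: i\prec j\}\big).
$$

For the standard weights $\eta_g=\lambda(\gamma+|g|)$, we have $\omega_{ij}=\lambda(\gamma+1-\mathrm{dist}_G(i,j))$. Hence $\Gamma=\lambda\gamma$ as soon as $G$ has an arc.

### 2.2 Gibbs Sampling and Long-Range Order

One step of the Gibbs sampler resamples a uniformly chosen coordinate given the others, and a sweep consists of $p$ steps. For a target distribution $\pi$, set

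$$
\mathcal E(F)=\sum_{j=1}^p\mathbb E\,\mathrm{Var}(F\mid\text{all coordinates except }j),\qquad \tau(\pi)=\sup_{F}\frac{\mathrm{Var}(F)}{\mathcal E(F)},
$$

where the supremum is over nonconstant $F\in L^2(\pi)$. The spectral gap of the sampler is $1/(p\tau)$, so $\tau$ is the relaxation time in sweeps. For a distribution $\mu$ on supports,

$$
\mathcal E(F)=\sum_j\sum_{S\not\ni j}\frac{\mu(S)\mu(S+j)}{\mu(S)+\mu(S+j)}\big(F(S+j)-F(S)\big)^2. \tag{3}
$$

The transition operator is an average of orthogonal projections, hence positive semidefinite. After $k$ steps from $S_0$, the total variation distance to $\mu$ is therefore at most $\mu(S_0)^{-1/2}e^{-k/(p\tau)}$ (Levin and Peres, 2017, Chapter 12).

Let $\mathbf m=\mathbb E\sigma$ be the vector of inclusion probabilities and let $\Sigma=\mathrm{Cov}(\sigma)$. A family of distributions has *long-range order* if the operator norm $\|\Sigma\|$ grows linearly with $p$.

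## 3. Posterior Inference with Path Coding Priors

### 3.1 Relaxation Time and Range of the Interactions

The next two propositions are our main results. They hold for every DAG, all decomposable weights, and every $\mathbf h\in\mathbb R^p$.

**Proposition 1 (Relaxation Time.)** *We have $\tau(\mu_{\mathbf h})\le e^{\Gamma}$.*

Applied to linear functions, this gives $\|\Sigma\|\le e^\Gamma/4$. The true order is the square root of this bound.

**Proposition 2 (Absence of Long-Range Order.)** *Under $\mu_{\mathbf h}$, we have $\Sigma\preceq\chi\mathbf I$, where $\chi=e^{\Gamma/2}/\sqrt8$.*

**Corollary 3 (Sampling, Range, Stability and Concentration.)**

1. *Started at a mode, the Gibbs sampler is within total variation distance $\varepsilon$ of $\mu_{\mathbf h}$ after $e^\Gamma(p+\log(1/\varepsilon))$ sweeps.*
2. *For every feature $i$, we have $\sum_j\Sigma_{ij}^2\le\chi/4$.*
3. *For all $\mathbf h,\mathbf h'$, we have $\|\mathbf m(\mathbf h)-\mathbf m(\mathbf h')\|_2\le\chi\|\mathbf h-\mathbf h'\|_2$.*
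4. *For every unit vector $\mathbf a$ and every $x>0$, we have $\mu_{\mathbf h}(|\mathbf a^\top(\sigma-\mathbf m)|\ge x)\le2e^{-x^2/(2\chi)}$.*

Each step of the sampler requires one evaluation of $\varphi$, so the flow solvers of Mairal and Yu (2013) suffice to run it. Item 2 quantifies the range of the prior. Whatever the degrees, a feature has covariance above a fixed threshold with only $O(e^{\Gamma/2})$ others. Item 3 contrasts with the proximal operator of $\varphi$, which is discontinuous.

### 3.2 A Matching Definition of the Prior

Consider the bipartite graph on $U=\{j^+,j^-:j\in V\}$ that has an edge $i^+j^-$ of weight $\omega_{ij}$ whenever $i\prec j$. For $A,B\subseteq V$, let $\nu(A,B)$ be the maximum weight of a matching, possibly empty, between $\{i^+:i\in A\}$ and $\{j^-:j\in B\}$. The following is a weighted form of the reduction of Fulkerson (1956).

**Lemma 4 (Covers and Matchings.)** *For all $S\subseteq V$, we have $\varphi(S)=\sum_{j\in S}\ell_j-\nu(S,S)$.*

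We now let the two arguments of $\nu$ differ. For $Y\subseteq U$, define

$$
A(Y)=\{j:j^+\in Y\},\qquad B(Y)=\{j:j^-\notin Y\},\qquad f(Y)=\nu\big(A(Y),B(Y)\big)-\Gamma|B(Y)|.
$$

A support $S$ is represented by $Y_S=\{j^+:j\in S\}\cup\{j^-:j\notin S\}$, for which $A=B=S$. Define positive numbers $(q_a)_{a\in U}$ by

$$
q_{j^+}+q_{j^-}=1,\qquad q_{j^+}/q_{j^-}=e^{h_j-\ell_j+\Gamma}.
$$

By Lemma 4, there is a constant $Z$ such that the weights

$$
W(Y)=\frac1Z\,e^{f(Y)}\prod_{a\in Y}q_a
$$

satisfy $W(Y_S)=\mu_{\mathbf h}(S)$ for all $S$. A set $Y$ has a *defect* at $j$ if it contains both or neither of $j^+$ and $j^-$.

**Lemma 5 (Exchange Property.)** *For $a\notin Y$, we have $0\le f(Y+a)-f(Y)\le\Gamma$. Moreover, for $a\in Y_1\setminus Y_2$, either*

$$
f(Y_1)+f(Y_2)\le f(Y_1-a)+f(Y_2+a),
$$

*or there exists $b\in Y_2\setminus Y_1$ such that*

$$
f(Y_1)+f(Y_2)\le f(Y_1-a+b)+f(Y_2+a-b).
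$$

**Lemma 6 (Local Quadratic Inequality.)** *For every $Y\subseteq U$ and all real numbers $(x_a)_{a\notin Y}$,*

$$
\frac{\big(\sum_a x_aW(Y+a)\big)^2}{W(Y)}-\sum_{a\ne b}x_ax_b\,W(Y+a+b)\ \ge\ \sum_aq_a\,x_a^2\,W(Y+a), \tag{4}
$$

*where the second sum is over ordered pairs.*

Lemma 5 is the classical $M^\natural$-concavity of assignment problems (Murota, 2003). The nonnegativity of the left side of (4) is also known, and comes from the link between this property and ultrametrics (Hirai and Murota, 2004; Brändén and Huh, 2020). We need the right side as well, since it produces the sharp constants. We include direct proofs of both lemmas.

### 3.3 Triangular Flows on the Hypercube

We call a family of functions $u_j:2^V\to\mathbb R$ *triangular* if

$$
u_j(S)=(2\sigma_j-1)\,v_j(\sigma_1,\dots,\sigma_{j-1})
$$

for some functions $v_j$. Flipping $\sigma_j$ changes the sign of $u_j$ and does not affect $u_i$ for $i<j$. Hence, for any function $K$ that does not depend on $\sigma_j$,

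$$
\sum_Su_j(S)K(S)=0\qquad\text{and}\qquad\sum_Su_i(S)u_j(S)K(S)=0\quad(i<j). \tag{5}
$$

One can view $u_jK$ as a flow on the edges of the hypercube in direction $j$. Such flows can meet any demand.

**Lemma 7 (Existence of Triangular Flows.)** *For each $j$, let $K_j:2^V\to(0,\infty)$ not depend on $\sigma_j$. Every function on $2^V$ with zero sum equals $\sum_ju_jK_j$ for some triangular family $(u_j)$.*

We use this lemma with the defect weights $W_j(S)=W(Y_S\cup\{j^+,j^-\})$. When (4) is summed over all supports, (5) removes the cross terms, and we obtain the central inequality of the paper.

**Proposition 8 (Poincaré Inequality with Defect Weights.)** *For every $F:2^V\to\mathbb R$,*

$$
\mathrm{Var}_{\mu_{\mathbf h}}(F)\le\sum_j\sum_{S\not\ni j}W_j(S)\big(F(S+j)-F(S)\big)^2. \tag{6}
$$

Proposition 1 follows by comparing (6) with (3). For Proposition 2, we apply (6) a second time with the two sides of the matching exchanged. The two resulting covariance bounds involve the total weights of the two types of defects,

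$$
C_j=\sum_{S\not\ni j}W(Y_S+j^+),\qquad D_j=\sum_{S\not\ni j}W(Y_S-j^-).
$$

The square root appears because these two quantities cannot both be large at the same vertex.

**Lemma 9 (Opposite Defects.)** *For every $j$, we have $C_jD_j\le2m_j(1-m_j)$.*

The constant $2$ is the one familiar from correlation inequalities for Lorentzian polynomials (Brändén and Huh, 2020).

Beyond Lemma 4, the arguments only use Lemma 5 for $\nu$ and for its transpose. Taking $\nu(A,B)=f_1(A)+f_2(B)$ shows that Propositions 1 and 2 also hold for distributions proportional to $\exp(f_1(S)+f_2(S)+\mathbf h^\top\sigma)$, where $f_1,f_2$ are $M^\natural$-concave with increments in $[0,\Gamma]$. Multiples of matroid rank functions are examples.

### 3.4 Linear Regression with Correlated Features

Suppose now that $\mathbf y=\mathbf X\mathbf w+\boldsymbol\varepsilon$ with standard Gaussian noise. The support of $\mathbf w$ has prior proportional to $e^{-\varphi}$. Given the support, the nonzero entries are independent, with a common law $\rho$ on $[-1,1]\setminus\{0\}$. Let $\pi$ be the posterior of $\mathbf w$.

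**Proposition 10 (Relaxation Time for Correlated Designs.)** *Assume that $0\preceq\boldsymbol\Delta-\mathbf X^\top\mathbf X\preceq\kappa\mathbf I$ for some diagonal matrix $\boldsymbol\Delta$, and set $\bar\chi=\max(1,\chi)$. If $\kappa\bar\chi<1$, then for every $\mathbf y$,*

$$
\tau(\pi)\le\frac{e^\Gamma}{1-\kappa\bar\chi}.
$$

One can always take $\kappa$ to be the difference between the extreme eigenvalues of $\mathbf X^\top\mathbf X$. When $e^\Gamma\ge8$, the condition reads $\kappa<\sqrt8\,e^{-\Gamma/2}$. The proof uses the Gaussian decomposition of Bauerschmidt and Bodineau (2019), which Montanari and Wu (2024) applied to regression with independent priors. It works here because our bounds are uniform in $\mathbf h$.

## 4. Examples and Applications

### 4.1 The Directed Line

The simplest DAG is already nearly the worst one for all three results.

**Proposition 11 (Sharpness.)** *Let $G$ be the line $1\to2\to\dots\to p$, with $\eta_g=\Gamma(1+|g|)$ for a fixed $\Gamma>0$.*

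1. *For a suitable $\mathbf h$, as $p\to\infty$,*
$$
\tau(\mu_{\mathbf h})\ge\frac{1+e^\Gamma}{2}-o(1)\qquad\text{and}\qquad\|\Sigma\|\ge\frac{e^{\Gamma/2}}4-o(1).
$$
2. *For every $\kappa>4e^{-\Gamma/2}$, there is $c>0$ such that, for all large even $p$, some regression problem satisfying the matrix inequality of Proposition 10 has $\tau(\pi)\ge e^{cp}$.*

Proposition 1 is thus optimal within a factor $2$, and Proposition 2 within a factor $\sqrt2$. The condition on the design in Proposition 10 is restrictive, but for $e^\Gamma\ge8$ it cannot be relaxed by more than a factor $\sqrt2$.

### 4.2 Random Walk Codes

Mairal and Yu (2013, Appendix C) derive costs from a random walk on $G'$. Suppose that the walk starts at a uniform vertex and stops at each step with probability at least $1/L$. In natural units, all costs are nonnegative, the arcs $(s,j)$ cost $\log(2p)$, and the arcs $(j,t)$ cost at most $\log L$. Therefore $e^\Gamma\le2pL$.

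For this prior, Corollary 3 gives a posterior sample of fixed accuracy after $O(p^3L)$ evaluations of $\varphi$, for any DAG and any data. Proposition 2 gives

$$
\mathrm{Var}(|S|/p)\le\tfrac12\sqrt{L/p}.
$$

The square root matters here, since the bound $\|\Sigma\|\le e^\Gamma/4$ would be vacuous. More generally, long-range order requires $\Gamma\ge2\log p-O(1)$, which is twice the cost of naming a vertex.

### 4.3 Other Group Structures

Definition (2) makes sense for any weighted family of groups (Huang et al., 2011). Mairal and Yu (2013) made two choices to obtain a flow problem: groups that are paths, and weights that are decomposable. Dropping either choice can produce long-range order.

**Proposition 12 (Long-Range Order for Nearby Penalties.)** *Fix $\beta\ge6$. In each setting below, there are instances with arbitrarily large $p$ for which $\|\Sigma\|\ge cp$ and $\tau(\mu_{\mathbf h})\ge e^{cp}$, where $c>0$ is an absolute constant.*

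(a) *The groups are all connected subgraphs of a graph, with $\eta_g=\beta(1+7|g|)$.*

(b) *The groups are all paths of a DAG of maximum degree four. The weights are sums of vertex costs in $\{\beta,7\beta\}$, except that some paths with eight vertices have their weight halved.*

## 5. Conclusion

A path coding penalty can couple features that are arbitrarily far apart. As a prior, it nevertheless behaves on every DAG essentially no worse than on a line: it relaxes in $e^\Gamma$ sweeps, and it correlates each feature with $O(e^{\Gamma/2})$ others. The matching structure that makes the mode computable also controls the fluctuations around it.

We leave two questions open. We do not know whether the line is exactly extremal, that is, whether the factors $2$ and $\sqrt2$ can be removed. Also, for fixed $\Gamma$ our total variation bound requires $O(p)$ sweeps, and an entropy version of (6) might reduce this to $O(\log p)$.

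## Appendix A. Proofs of the Lemmas

### A.1 Proof of Lemma 4

The cheapest path containing a chain $j_1\prec\dots\prec j_k$ has weight

$$
d(s,j_1)+\sum_{i<k}d(j_i,j_{i+1})+d(j_k,t)=\sum_{i\le k}\ell_{j_i}-\sum_{i<k}\omega_{j_ij_{i+1}},
$$

because a concatenation of paths in a DAG is a path. Call this number the cost of the chain.

A partition of $S$ into chains yields a cover whose weight is at most the total cost of the chains. Conversely, given a cover, assign each element of $S$ to one path that contains it. Since the weights are nonnegative, this gives a partition into chains whose cost is at most the weight of the cover. So $\varphi(S)$ is the minimum cost of a partition of $S$ into chains.

By acyclicity, recording consecutive pairs is a bijection between these partitions and the matchings in the definition of $\nu(S,S)$. The cost of a partition is $\sum_{j\in S}\ell_j$ minus the weight of its matching. ∎

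### A.2 Proof of Lemma 5

Say that $j^+$ is *available* in $Y$ if $j^+\in Y$, and that $j^-$ is available if $j^-\notin Y$. Making one more node available increases $\nu$ by an amount in $[0,\Gamma]$, since the node meets at most one edge of a matching. Adding $j^+$ to $Y$ changes $f$ by such an amount, and adding $j^-$ changes it by $\Gamma$ minus such an amount. This proves the first claim.

In the exchange inequalities, the terms $\Gamma|B|$ cancel. Let $M_1,M_2$ be optimal matchings for $Y_1,Y_2$. Orient the edges of $M_1\setminus M_2$ from the $+$ side to the $-$ side, and those of $M_2\setminus M_1$ in the opposite direction. Every node has at most one incoming and one outgoing arc.

A node of $Y_1\setminus Y_2$ has no incoming arc. Indeed, if it is on the $+$ side it is unavailable in $Y_2$, and if it is on the $-$ side it is unavailable in $Y_1$. Likewise, a node of $Y_2\setminus Y_1$ has no outgoing arc.

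Let $P$ be the maximal directed path starting at $a$, possibly reduced to $a$. It is a connected component of $M_1\triangle M_2$. Its only nodes in $Y_1\triangle Y_2$ are $a$ and, possibly, a last node $b\in Y_2\setminus Y_1$. Exchanging the edges of $P$ between $M_1$ and $M_2$ gives two matchings with the same total weight. They use only nodes available in

$$
(Y_1\setminus P)\cup(Y_2\cap P)\qquad\text{and}\qquad(Y_2\setminus P)\cup(Y_1\cap P),
$$

respectively. These sets are either $Y_1-a$ and $Y_2+a$, or $Y_1-a+b$ and $Y_2+a-b$. ∎

### A.3 Proof of Lemma 6

For $a,b\notin Y$, possibly equal, set

$$
\theta_{ab}=f(Y+a)+f(Y+b)-f(Y\cup\{a,b\})-f(Y).
$$

We have $\theta_{aa}\ge0$ by monotonicity of $f$. For $a\ne b$, we have $\theta_{ab}\ge0$ by Lemma 5 with $Y_1=Y+a+b$ and $Y_2=Y$. We claim that

$$
\theta_{ac}\ge\min(\theta_{ab},\theta_{bc})\qquad\text{for all }a,b,c\notin Y.
$$

This is trivial if $b\in\{a,c\}$, and it follows from monotonicity if $a=c$. For distinct $a,b,c$, Lemma 5 with $Y_1=Y+a+c$ and $Y_2=Y+b$ gives

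$$
f(Y+a+c)+f(Y+b)\le\max\{f(Y+a+b)+f(Y+c),\ f(Y+b+c)+f(Y+a)\},
$$

which is the claim.

For each $z\ge0$, the relation $\theta_{ab}>z$ is therefore symmetric and transitive. Its indicator matrix consists of disjoint all-ones diagonal blocks and is zero elsewhere, so it is positive semidefinite. The same then holds for the matrix with entries

$$
1-e^{-\theta_{ab}}=\int_0^\infty\mathbf 1[\theta_{ab}>z]\,e^{-z}\,dz.
$$

By definition of $W$, we have $q_aW(Y)=e^{-\theta_{aa}}W(Y+a)$, and for $a\ne b$,

$$
W(Y)W(Y+a+b)=e^{-\theta_{ab}}W(Y+a)W(Y+b).
$$

With $r_a=x_aW(Y+a)$, the difference between the two sides of (4) thus equals $\sum_{a,b}r_ar_b(1-e^{-\theta_{ab}})/W(Y)$, which is nonnegative. ∎

### A.4 Proof of Lemma 7

Triangular families form a vector space of dimension $\sum_j2^{j-1}=2^p-1$. By (5), the linear map $u\mapsto\sum_ju_jK_j$ takes values in the space of functions with zero sum, which has the same dimension. It suffices to show that this map is injective.

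Let $u\ne0$, and let $j$ be the smallest index with $v_j\ne0$. Fix $\sigma_1,\dots,\sigma_{j-1}$ at which $v_j$ does not vanish, fix $\sigma_j=1$, and sum $\sum_ku_kK_k$ over the remaining coordinates. The terms with $k<j$ are zero, and those with $k>j$ cancel by flipping $\sigma_k$. The term $k=j$ gives $v_j$ times a positive number. Hence $\sum_ku_kK_k\neq0$. ∎

### A.5 Proof of Lemma 9

We work on the hypercube of subsets $S\subseteq V-j$ and write $Y'_S=Y_S-j^-$. The sums over $S$ of

$$
W(Y'_S),\qquad W(Y'_S+j^+),\qquad W(Y'_S+j^-),\qquad W(Y'_S+j^++j^-)
$$

are $D_j$, $m_j$, $1-m_j$ and $C_j$, respectively. For $i\ne j$, put $K_i(S)=W(Y'_S\cup\{i^+,i^-\})$. By Lemma 7, there is a triangular family $(u_i)_{i\neq j}$ such that

$$
\sum_{i\ne j}u_i(S)K_i(S)=\frac{2W(Y'_S)}{D_j}-\frac{W(Y'_S+j^+)}{m_j}-\frac{W(Y'_S+j^-)}{1-m_j},
$$

since the right side has zero sum.

Apply (4) at $Y'_S$ with $x_{j^+}=1/m_j$, with $x_{j^-}=1/(1-m_j)$, and with coefficient $u_i(S)$ on the element of $\{i^+,i^-\}$ missing from $Y'_S$. The first term of (4) is $4W(Y'_S)/D_j^2$. Now sum over $S$. Every cross term that involves some $u_i$ vanishes by (5), and we are left with

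$$
\frac4{D_j}-\frac{2C_j}{m_j(1-m_j)}\ge0. \qquad\blacksquare
$$

## Appendix B. Proofs of the Propositions

We write $\mu$ for $\mu_{\mathbf h}$.

### B.1 Proof of Proposition 8

We may assume $\mathbb EF=0$. By Lemma 7, there is a triangular family with $\sum_ju_jW_j=F\mu$. Let $a_j(S)$ be the element of $\{j^+,j^-\}$ missing from $Y_S$. Applying (4) at $Y_S$ with $x_{a_j(S)}=u_j(S)$ gives

$$
F(S)^2\mu(S)-\sum_{i\ne j}u_i(S)u_j(S)\,W\big(Y_S\cup\{i^+,i^-,j^+,j^-\}\big)\ge\sum_jq_{a_j(S)}\,u_j(S)^2\,W_j(S).
$$

Sum over $S$. The weight in each cross term depends on neither $\sigma_i$ nor $\sigma_j$, so these terms vanish by (5). On the right side, $u_j^2W_j$ does not depend on $\sigma_j$, and $q_{j^+}+q_{j^-}=1$. Therefore

$$
\mathrm{Var}(F)\ge\sum_j\sum_{S\not\ni j}u_j(S)^2\,W_j(S). \tag{7}
$$

On the other hand,

$$
\mathrm{Var}(F)=\sum_SF(S)\sum_ju_j(S)W_j(S)=\sum_j\sum_{S\not\ni j}u_j(S)W_j(S)\big(F(S)-F(S+j)\big).
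$$

The Cauchy–Schwarz inequality and (7) give (6). ∎

### B.2 Proof of Proposition 1

Let $j\notin S$. By the first claim of Lemma 5,

$$
W_j(S)\le q_{j^+}e^\Gamma\mu(S)\qquad\text{and}\qquad W_j(S)\le q_{j^-}e^\Gamma\mu(S+j).
$$

Hence $W_j(S)\big(1/\mu(S)+1/\mu(S+j)\big)\le e^\Gamma$. By (3), the right side of (6) is at most $e^\Gamma\mathcal E(F)$. ∎

### B.3 Proof of Proposition 2

Applying (6) to linear functions gives $\Sigma\preceq\mathrm{diag}(C_j)$.

Now let $\tilde\nu(A,B)=\nu(B,A)$, the matching function of the transposed weights. The proofs in A.2, A.3 and B.1 apply to it unchanged. Define $\tilde f$ and $\tilde W$ from $\tilde\nu$, with the same $q$ and $Z$. Since $\tilde\nu(S,S)=\nu(S,S)$, they represent the same distribution $\mu$. For $j\notin S$,

$$
\tilde f(Y_S+j^+)=\nu(S,S+j)-\Gamma|S|=f(Y_S-j^-)+\Gamma,
$$

so that $\tilde W(Y_S+j^+)=e^\Gamma q_{j^+}q_{j^-}W(Y_S-j^-)$. Inequality (6) for $\tilde W$ thus gives

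$$
\Sigma\preceq\mathrm{diag}(\tilde C_j),\qquad\text{where}\quad\tilde C_j=e^\Gamma q_{j^+}q_{j^-}D_j.
$$

By Lemma 9, $C_j\tilde C_j\le 2e^\Gamma q_{j^+}q_{j^-}m_j(1-m_j)\le e^\Gamma/8=\chi^2$.

The matrix $\Sigma$ is positive definite because $\mu$ has full support. We invert the two bounds and average them:

$$
\Sigma^{-1}\succeq\mathrm{diag}\Big(\frac1{2C_j}+\frac1{2\tilde C_j}\Big)\succeq\mathrm{diag}\big((C_j\tilde C_j)^{-1/2}\big)\succeq\chi^{-1}\mathbf I. \qquad\blacksquare
$$

### B.4 Proof of Corollary 3

A mode has probability at least $2^{-p}$, so item 1 follows from Proposition 1 and Section 2.2. Item 2 follows from $\Sigma^2\preceq\chi\Sigma$ and $\Sigma_{ii}\le1/4$.

As a function of $\mathbf h$, the logarithm of the normalizing constant of (1) has gradient $\mathbf m$ and Hessian $\Sigma$, and $0\preceq\Sigma\preceq\chi\mathbf I$ everywhere. This gives item 3. By Taylor's formula, it also gives $\log\mathbb E\,e^{\theta\mathbf a^\top(\sigma-\mathbf m)}\le\chi\theta^2/2$ for all real $\theta$. Item 4 follows from Chernoff's bound. ∎

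### B.5 Proof of Proposition 10

Let $\pi_0$ be the prior of $\mathbf w$.

**Factorized likelihoods.** Consider first a distribution proportional to $\exp(\mathbf b^\top\mathbf w-\frac12\mathbf w^\top\boldsymbol\Delta\mathbf w)\,\pi_0(d\mathbf w)$. Under it, the support has a law of the form (1). Given $S$, the entries $w_j$ for $j\in S$ are independent, with laws $\rho_j$ that do not depend on $S$. Let $\alpha_j$ and $\delta_j$ be the mean and variance of $\rho_j$. Since $\alpha_j^2+\delta_j\le1$, Proposition 2 gives

$$
\mathrm{Cov}(\mathbf w)=\mathrm{diag}(m_j\delta_j)+\mathrm{diag}(\alpha_j)\,\Sigma\,\mathrm{diag}(\alpha_j)\preceq\bar\chi\mathbf I. \tag{8}
$$

The Efron–Stein inequality, applied given $S$, yields

$$
\mathbb E\,\mathrm{Var}(F\mid S)\le\sum_j\mathbb E\,\mathrm{Var}(F\mid\mathbf w_{-j},\sigma_j).
$$

Moreover, $\mathbf w_{-j}$ and $\sigma_j$ are independent given $\sigma_{-j}$. Proposition 1 and Jensen's inequality therefore yield

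$$
\mathrm{Var}\big(\mathbb E[F\mid S]\big)\le e^\Gamma\sum_j\mathbb E\,\mathrm{Var}\big(\mathbb E[F\mid\mathbf w_{-j},\sigma_j]\ \big|\ \mathbf w_{-j}\big).
$$

Adding these two bounds and using the law of total variance, we obtain

$$
\mathrm{Var}(F)\le e^\Gamma\sum_j\mathbb E\,\mathrm{Var}(F\mid\mathbf w_{-j}). \tag{9}
$$

**General case.** Let $\mathbf R=(\boldsymbol\Delta-\mathbf X^\top\mathbf X)^{1/2}$. Draw $\mathbf w\sim\pi$, and then $\mathbf z\sim\mathcal N(\mathbf R\mathbf w,\mathbf I)$. The joint law is proportional to

$$
\exp\Big((\mathbf X^\top\mathbf y+\mathbf R\mathbf z)^\top\mathbf w-\tfrac12\mathbf w^\top\boldsymbol\Delta\mathbf w-\tfrac12\|\mathbf z\|_2^2\Big)\,\pi_0(d\mathbf w)\,d\mathbf z,
$$

so (8) and (9) hold given $\mathbf z$. The negative log-density of $\mathbf z$ has Hessian

$$
\mathbf I-\mathbf R\,\mathrm{Cov}(\mathbf w\mid\mathbf z)\,\mathbf R\succeq(1-\kappa\bar\chi)\mathbf I.
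$$

By the inequality of Brascamp and Lieb (1976), every smooth function $H$ of $\mathbf z$ then satisfies $\mathrm{Var}(H)\le\mathbb E\|\nabla H\|_2^2/(1-\kappa\bar\chi)$.

Take $H(\mathbf z)=\mathbb E[F\mid\mathbf z]$. Its gradient is $\mathbf R\,\mathrm{Cov}(\mathbf w,F\mid\mathbf z)$, whose squared norm is at most $\kappa\bar\chi\,\mathrm{Var}(F\mid\mathbf z)$ by (8). Consequently,

$$
\mathrm{Var}(F)=\mathbb E\,\mathrm{Var}(F\mid\mathbf z)+\mathrm{Var}(H)\le\frac{\mathbb E\,\mathrm{Var}(F\mid\mathbf z)}{1-\kappa\bar\chi}\le\frac{e^\Gamma}{1-\kappa\bar\chi}\sum_j\mathbb E\,\mathrm{Var}(F\mid\mathbf w_{-j},\mathbf z).
$$

Removing the conditioning on $\mathbf z$ can only increase the last sum. ∎

### B.6 Proof of Proposition 11

The only positive savings are $\omega_{j,j+1}=\Gamma$, so $\nu(S,S)=\Gamma\sum_j\sigma_j\sigma_{j+1}$. We can thus choose $\mathbf h$ such that

$$
\mu(S)\propto\exp\big(-\tfrac\Gamma2\,\#\{j:\sigma_j\ne\sigma_{j+1}\}\big).
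$$

Then $(\sigma_j)$ is a stationary symmetric two-state Markov chain with switching probability $r=1/(1+e^{\Gamma/2})$.

**Item 1.** We have $\Sigma_{ij}=\frac14(1-2r)^{|i-j|}$. For $F=|S|$, this gives

$$
\frac{\mathrm{Var}(F)}p\to\frac{1-r}{4r}=\frac{e^{\Gamma/2}}4.
$$

Distinguishing whether its two neighbors disagree or agree, an interior vertex contributes to $\mathcal E(F)$ the amount

$$
\frac{r(1-r)}2+\frac{r^2(1-r)^2}{r^2+(1-r)^2}=\frac{r(1-r)}{2\,(r^2+(1-r)^2)}.
$$

Hence $\mathrm{Var}(F)/\mathcal E(F)\to(r^2+(1-r)^2)/(2r^2)=(1+e^\Gamma)/2$.

**Item 2.** Let $\rho$ be the point mass at $1$, so that $\mathbf w=\sigma$. Take $\boldsymbol\Delta=(1+\kappa)\mathbf I$ and a square matrix $\mathbf X$ with $\mathbf X^\top\mathbf X=\boldsymbol\Delta-\frac\kappa p\mathbf 1\mathbf 1^\top$. Since $\mathbf X$ is invertible, we can choose $\mathbf y$ such that

$$
\pi(S)=\frac1{Z'}\,\mu(S)\,e^{\kappa T^2/(2p)},\qquad T=|S|-\frac p2.
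$$

For fixed $\theta$, we have $\mathbb E_\mu e^{\theta T}=\Lambda(\theta)^{p}e^{O(1)}$, where the top eigenvalue of the transfer matrix is

$$
\Lambda(\theta)=(1-r)\cosh\tfrac\theta2+\sqrt{r^2+(1-r)^2\sinh^2\tfrac\theta2}=1+\frac{e^{\Gamma/2}}8\theta^2+O(\theta^4).
$$

Since $\kappa>4e^{-\Gamma/2}$, some small $\theta>0$ satisfies $\log\Lambda(\theta)>\theta^2/(2\kappa)$. The inequality $\kappa T^2/(2p)\ge\theta T-p\theta^2/(2\kappa)$ then shows that $Z'$ grows exponentially with $p$. So $\pi(T=0)\le1/Z'$ is exponentially small.

Take $F=\mathrm{sign}(T)$. By symmetry, $\mathrm{Var}_\pi(F)=1-\pi(T=0)$. This function changes only along hypercube edges that have an endpoint in $\{T=0\}$, so (3) gives $\mathcal E(F)\le p\,\pi(T=0)$. ∎

### B.7 Proof of Proposition 12

There are arbitrarily large $7$-regular bipartite graphs whose second largest adjacency eigenvalue is at most $2\sqrt6$ (Marcus et al., 2015). Fix one, with node set $N$ of size $n$. Since $(7-2\sqrt6)/2>1$, the edge boundary of every $A\subseteq N$ satisfies $|\partial A|\ge\min(|A|,n-|A|)$.

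The features are the nodes and the edges of this graph, plus a root in case (a). Thus $p\le4.5n+1$. Call a support *full* if it contains every feature outside $N$. Let $k(S)$ be the number of edges with no endpoint in $S$. We first show that, on full supports, $\varphi(S)-\beta k(S)$ is affine in $\sigma$.

**Case (a).** Join the root to every node, and each node to its seven edges. A full support $S$ has $1+k(S)$ connected components. A cover whose union is $S'\supseteq S$ costs at least $7\beta|S'|+\beta(1+k(S'))$, with equality for the cover by components. Adding a node to $S'$ costs $7\beta$ and decreases $k$ by at most $7$. Hence $\varphi(S)=7\beta|S|+\beta+\beta k(S)$.

**Case (b).** Order the edges arbitrarily. For each node $v$ with incident edges $e_1<\dots<e_7$, include the arcs of the path $g_v=(v,e_1,\dots,e_7)$. This defines a DAG of maximum degree four. Nodes cost $7\beta$, edges cost $\beta$, and each $g_v$ has the halved weight $7\beta$.

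Let $S$ be full. Using $g_v$ for $v\in S\cap N$, and singletons for the remaining edges, gives a cover of weight $7\beta|S\cap N|+\beta k(S)$. To see that this is optimal, give price $7\beta$ to the nodes in $S$, price $\beta$ to the edges counted by $k(S)$, and price $0$ to the other features. Every path weighs at least the total price of its vertices, so no cover is cheaper.

**Both cases.** Let $A$ be the symmetric difference of $S\cap N$ and one side of the bipartition. An edge $vv'$ is in $\partial A$ exactly when $\sigma_v=\sigma_{v'}$, so $k(S)-|\partial A|/2$ is affine in $\sigma$. We can therefore choose $\mathbf h$ on $N$ such that, given that $S$ is full, $A$ has law proportional to $e^{-\beta|\partial A|/2}$. We choose the other entries of $\mathbf h$ so large that $S$ is full with probability at least $1-e^{-n}$.

The conditional law of $A$ is invariant under complementation. It gives the event $n/4\le|A|\le3n/4$ probability at most $2^ne^{-\beta n/8}\le e^{-n/20}$. Thus each of the events $|A|<n/4$ and $|A|>3n/4$ has probability $1/2-o(1)$, and $\mathrm{Var}(|A|)\ge(1/16-o(1))n^2$. Since $|A|$ is affine in $\sigma$, with $n$ nonzero coefficients equal to $\pm1$, we get $\|\Sigma\|\ge(1/16-o(1))n$.

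Finally, $F=\mathbf 1[|A|>n/2]$ has variance $1/4-o(1)$, while (3) gives $\mathcal E(F)\le p\,\mu(|A|=n/2)\le2pe^{-n/20}$. ∎
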